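\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Hy}{\hat{\mathcal{H}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assume}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\title{\LARGE \bf A Short Proof of Practical Stability for Hybrid-Inspired Optimization under Persistent Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization algorithm whose objective keeps switching cannot be expected to settle at a minimizer. For a hybrid-inspired heavy ball method with slow switching and small disturbances, Baradaran, Le, and Teel showed that the Omega-limit set of an ideal hybrid system is semiglobally practically asymptotically stable. We give a short, self-contained proof of this theorem from the Arzel\`a--Ascoli theorem. The main step reads a long trajectory backward from its end, as far as the last long interval without a switch. In the limit, that interval ends at an equilibrium. This identifies the Omega-limit set as the set reachable from the equilibria, and the same step yields its compactness, stability, attractivity, and robustness. The argument also proves the general theorem on switched differential inclusions, without its backward uniqueness hypothesis.
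\end{abstract}

\section{INTRODUCTION}

In resource allocation and multi-agent coordination, replacing one asset changes the cost that the team is minimizing. An algorithm that runs through such replacements is a switched system whose modes have different equilibria. Under dwell-time conditions, Lyapunov estimates confine the solutions of such systems to a bounded set around the equilibria \cite{AB}, \cite{VP}. A finer question is which set the solutions approach as the switching becomes slow.

Baradaran and Teel \cite{BT} answered this question for differential equations. The answer is the $\Omega$-limit set of an ideal system that can switch only a fixed number of times. Baradaran, Le, and Teel \cite{BLT} extended the result to constrained differential inclusions. Their main theorem \cite[Thm.~2]{BLT} applies it to a Laplacian version of the hybrid-inspired heavy ball method of \cite{LT}. More recently, Abdelgalil et al.\ \cite{ASCDP} used the tools of \cite{BT} to obtain an explicit limit set for Hurwitz affine modes under a dwell-time constraint.

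The proof in \cite{BLT}, which adapts that of \cite{BT}, is the only one we know. It treats each mode with an invariance principle \cite{Ryan} and checks backward uniqueness at the equilibria. It then builds an auxiliary set from closures of reachable sets of shrinking neighborhoods, and identifies this set with the $\Omega$-limit set through two lemmas whose proofs are referred to \cite{BT}. Passing from there to the perturbed system calls on the theory of well-posed hybrid systems: asymptotic stability of $\Omega$-limit sets, $\mathcal{KL}$ estimates, and their robustness \cite[Chs.~6--7]{GST}.

In this paper, we work directly with the set $\A$ that the ideal system can reach from the equilibria, and we use none of those results. The key is Lemma~\ref{lem:long}: bounded trajectories of growing duration and vanishing perturbation end, in the limit, in $\A$. The lemma treats the ideal and perturbed systems at once. No separate boundedness argument is needed for the perturbed system, because we stop each trajectory when the desired estimate is first about to fail.

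Several ingredients are borrowed. The idea of generating the limit set from the equilibria, and of bounding ideal solutions one switch at a time, comes from \cite{BT}. The set in \cite[Thm.~1]{ASCDP} is essentially $\A$ for affine modes and one switch. The energy in Theorem~\ref{thm:mode} is that of \cite{BLT}, and the cross term paired with it is classical for the heavy ball \cite{Alvarez}. Lemma~\ref{lem:short} is a case of the standard closure property of approximate solutions \cite{Filippov}, \cite{GST}, which we reprove. Describing an attractor through the past of its points is a familiar idea \cite{Hale}, and stopping arguments and the smoothing of comparison functions by averaging are folklore.

\section{Notations}

We write $|x|$ for the Euclidean norm, $|x|_{\A}$ for the distance from $x$ to a set $\A$, $\Ball$ for the closed unit ball, and $\one$ for the vector of ones. A continuous function $\beta:\R_{\geq0}^2\to\R_{\geq0}$ belongs to $\mathcal{KL}$ if each $\beta(\cdot,s)$ is strictly increasing and vanishes at $0$, and each $\beta(r,\cdot)$ is nonincreasing and tends to $0$.

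\section{Hybrid Systems}

Solutions of hybrid systems are understood as in \cite{GST}. Thus $x(t,j)$ is the state after flowing for time $t$ and jumping $j$ times, and $x$ is locally absolutely continuous between jumps. A \emph{run} is a solution with compact domain. If its \emph{final time} is $(t,j)$, we say that it goes from $x(0,0)$ to $x(t,j)$ and has \emph{duration} $t$. Its jumps divide it into $j+1$ \emph{arcs}, some of which may have duration zero. After a shift of time, a piece of a run is a run, and runs with matching ends can be concatenated.

\section{Preliminaries}

We first recall the switched model and the stability notion of \cite{BLT}. We then describe the algorithm and prove the one estimate that we need about it.

\subsection{Average dwell-time switching}

Let $\Sigma=\{1,\dots,M\}$, let $N_0$ be a positive integer, and let $C\subset\R^m$ be closed. The \emph{modes} are the inclusions
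\begin{equation}\label{eq:mode}
\dot z\in F_\sigma(z),\qquad z\in C,\qquad \sigma\in\Sigma .
\end{equation}
Throughout, each $F_\sigma$ satisfies the \emph{basic conditions}: it has a closed graph, is locally bounded, and has nonempty convex values on $C$. A map with these properties only relative to $C$ is taken to be empty off $C$.

For $\delta\geq0$, the hybrid system $\Hy_\delta$ has state $x=(z,\sigma,\tau)$ in $X:=C\times\Sigma\times[0,N_0]$. It flows in $X$ according to
\[
\dot z\in\overline{\rm co}\,F_\sigma(z+\delta\Ball)+\delta\Ball,\quad \dot\sigma=0,\quad \dot\tau\in[0,\delta],
\]
and, when $\tau\geq1$, it may jump according to
\[
z^+=z,\qquad \sigma^+\in\Sigma\setminus\{\sigma\},\qquad \tau^+=\tau-1 .
\]
The timer $\tau$ encodes the average dwell-time condition \cite{HM}, \cite{CTG}. Since it stays in $[0,N_0]$, the final time of every run satisfies
\begin{equation}\label{eq:adt}
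j\leq N_0+\delta t .
\end{equation}

\subsection{Stability concept}

A compact set $\A$ is \emph{semiglobally practically asymptotically stable} (SPAS) for $\Hy_\delta$ if there is a $\beta\in\mathcal{KL}$ with the following property. For all $\varepsilon,\Delta>0$ there is a $\delta>0$ such that every solution of $\Hy_\delta$ with $|x(0,0)|_{\A}\leq\Delta$ satisfies
\begin{equation}\label{eq:spas}
|x(t,j)|_{\A}\leq\beta(|x(0,0)|_{\A},t+j)+\varepsilon
\end{equation}
on its whole domain. The same bound then holds for every smaller $\delta$.

\subsection{The ideal system}

We call $\Hy_0$ and its runs \emph{ideal}. An ideal run follows the modes \eqref{eq:mode} exactly and jumps at most $N_0$ times. The reachable set $R_0(K)$ consists of the end points of ideal runs that start in $K$. The $\Omega$-limit set $\Omega_0(K)$ consists of the limits of sequences of such end points whose final times satisfy $t_k+j_k\to\infty$. Given a point $z_\sigma^*\in C$ for each mode, we put
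\begin{equation}\label{eq:A}
\begin{aligned}
K_0&:=\{(z_\sigma^*,\sigma,\tau):\sigma\in\Sigma,\ \tau\in[0,N_0]\},\\
\A&:=R_0(K_0).
\end{aligned}
\end{equation}
Note that $K_0$ is a compact subset of $\A$.

\subsection{The optimization algorithm}

The problem is to minimize $\phi(q)$ over $q\in\R^n$ subject to $\one^Tq=d$.

\begin{assume}\label{as:phi}
The function $\phi$ is convex and continuously differentiable, its sublevel sets are compact, and the problem has a unique solution $q^*$.
\end{assume}

Let $\Lap$ be the Laplacian of a connected undirected graph on $n$ nodes, and let $0<\underline K\leq\overline K$. The hybrid-inspired heavy ball method (HiHBM) of \cite{BLT} has state $z=(q,p)$ in
\begin{equation}\label{eq:C}
C:=\{(q,p)\in\R^{2n}:\one^Tq=d,\ \one^Tp=0\}
\end{equation}
and dynamics
\begin{equation}\label{eq:hihbm}
\dot q=p,\qquad \dot p\in-\kappa(z)p-\Lap\nabla\phi(q).
\end{equation}
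Here $\kappa(z)$ is $\{\overline K\}$, $\{\underline K\}$, or $[\underline K,\overline K]$ according as $p^T\Lap\nabla\phi(q)$ is positive, negative, or zero.

The pseudoinverse $\Lap^\dagger$ defines an inner product $\langle u,v\rangle:=u^T\Lap^\dagger v$ on $\one^\perp$, with norm $\|\cdot\|$. Since $\Lap^\dagger\Lap$ is the orthogonal projection onto $\one^\perp$,
\begin{equation}\label{eq:proj}
\langle u,\Lap w\rangle=u^Tw\qquad(u\in\one^\perp,\ w\in\R^n).
\end{equation}
On $C$, the energy
\[
V(z):=\phi(q)-\phi(q^*)+\tfrac12\|p\|^2
\]
is continuous and nonnegative, has compact sublevel sets, and vanishes only at $(q^*,0)$.

\begin{thm}\label{thm:mode}
Under Assumption~\ref{as:phi}, $V$ is nonincreasing along solutions of HiHBM. For each compact $Y\subset C$ there is a constant $c$ such that every solution $z:[0,T]\to Y$ with $T\geq1$ satisfies $V(z(T))\leq c/\sqrt T$.
\end{thm}

\begin{proof}
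Put $y:=q-q^*$ and $W:=\langle y,p\rangle$. At almost every time, \eqref{eq:hihbm} and \eqref{eq:proj} give, for some $\gamma\in[\underline K,\overline K]$,
\[
\dot V=-\gamma\|p\|^2,\qquad
\dot W=\|p\|^2-\gamma\langle y,p\rangle-y^T\nabla\phi(q).
\]
Thus $V$ is nonincreasing. By convexity, $y^T\nabla\phi(q)\geq\phi(q)-\phi(q^*)$, so
\[
V+\dot W\leq\big(\tfrac32\|p\|+\overline K\|y\|\big)\|p\| .
\]
Let $c_0$ bound $V$, $|W|$, and the factor in parentheses on $Y$. Then $\int_0^T\|p\|^2\leq c_0/\underline K$, and the Cauchy--Schwarz inequality gives
\[
T\,V(z(T))\leq\int_0^TV\leq2c_0+c_0\sqrt{c_0T/\underline K}.\qedhere
\]
\end{proof}

\section{Online optimization with persistent switches}

Now let the objective switch among $\phi_\sigma$, $\sigma\in\Sigma$, with constrained minimizers $q_\sigma^*$. Let $C$ be the set \eqref{eq:C}, let $F_\sigma$ be the right-hand side of \eqref{eq:hihbm} for the objective $\phi_\sigma$, and let $z_\sigma^*:=(q_\sigma^*,0)$.

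\begin{thm}\label{thm:main}
Suppose that each $\phi_\sigma$ satisfies Assumption~\ref{as:phi}, and let $K$ be any bounded set containing $K_0$. Then $\Omega_0(K)=R_0(K_0)$, and this set is compact and SPAS for $\Hy_\delta$.
\end{thm}

This contains \cite[Thm.~2]{BLT}, where $K$ is a compact neighborhood of $K_0$ and the objectives are also separable with Lipschitz gradients. The proof occupies Sections~\ref{sec:limits}--\ref{sec:verify}.

\section{The proof of Theorem~\ref{thm:main}}

\subsection{Limits of runs of switched inclusions}\label{sec:limits}

We return to general modes \eqref{eq:mode}, of which we need only two properties.

\begin{assume}\label{as:modes}
For each $\sigma\in\Sigma$ there is a point $z_\sigma^*\in C$ such that the following hold for \eqref{eq:mode}.

(i) The solutions that start in a given bounded set are uniformly bounded.

(ii) If $\xi$ is the end point of solutions of arbitrarily long duration, all lying in one compact set, then $\xi=z_\sigma^*$.
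\end{assume}

In the next two lemmas, $\delta_k\geq0$ tends to $0$, and $x_k$ is a run of $\Hy_{\delta_k}$ from $a_k$ to $b_k$ with final time $(t_k,j_k)$. \emph{All these runs lie in one compact set $Y\subset X$.} The case $\delta_k\equiv0$ is allowed.

\begin{lemm}\label{lem:short}
If $(t_k)$ is bounded, then along a subsequence $(a_k,b_k,t_k,j_k)\to(a,b,t,j)$, and there is an ideal run in $Y$ from $a$ to $b$ with final time $(t,j)$.
\end{lemm}

\begin{proof}
By \eqref{eq:adt}, $(j_k)$ is bounded. Pass to a subsequence on which $j_k$ and the list of modes are fixed, while $a_k$, $t_k$, and the jump times converge. The $z$-components $z_k$, extended as constants after $t_k$, are functions of ordinary time with a common Lipschitz constant. By the Arzel\`a--Ascoli theorem, we may assume that they converge uniformly to a Lipschitz function $z$. The timer varies by at most $\delta_kt_k\to0$ on each arc, so it converges there to a constant. The limit lies in $Y$ and obeys the jump rule, because these are closed conditions.

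It remains to check the flow. Let $s$ be an interior time of a limiting arc, with mode $\sigma$, at which $\dot z(s)$ exists. Let $\eta>0$. The closed graph and local boundedness give $F_\sigma(w)\subset F_\sigma(z(s))+\eta\Ball$ for all $w$ near $z(s)$. Hence, almost everywhere on a fixed interval around $s$ and for all large $k$, the derivative $\dot z_k$ lies in the compact convex set $F_\sigma(z(s))+2\eta\Ball$. So do the difference quotients of $z_k$ on that interval, then those of $z$, and finally $\dot z(s)$. Letting $\eta\to0$ gives $\dot z(s)\in F_\sigma(z(s))$.
\end{proof}

\begin{lemm}\label{lem:long}
Under Assumption~\ref{as:modes}, if $(t_k)$ is unbounded and $b_k\to b$, then $b\in\A$.
\end{lemm}

\begin{proof}
We may assume that $t_k\to\infty$. List the durations of the arcs of $x_k$ \emph{from last to first} as $\ell_k^0,\ell_k^1,\dots$, with $\ell_k^i:=0$ for $i>j_k$. Then
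\[
\ell_k^0+\dots+\ell_k^{N_0}\to\infty .
\]
Indeed, if $j_k\leq N_0$, this sum is $t_k$. Otherwise it is the duration of a piece of $x_k$ with $N_0+1$ jumps, so \eqref{eq:adt} shows that $\delta_k>0$ and that the sum is at least $1/\delta_k$.

Let $i$ be the least index for which $(\ell_k^i)_k$ is unbounded, and pass to a subsequence with $\ell_k^i\to\infty$. The part of $x_k$ after this long arc has bounded duration. By Lemma~\ref{lem:short}, along a further subsequence the end points of the long arcs converge to a point $(\xi,\sigma,\tau)$ from which an ideal run leads to $b$.

For any $T>0$, apply Lemma~\ref{lem:short} to the last $T$ time units of the long arcs. This gives an ideal run in $Y$, of duration $T$ and without jumps, that ends at $(\xi,\sigma,\tau)$. By Assumption~\ref{as:modes}(ii), $\xi=z_\sigma^*$. Thus $b$ is reachable from $K_0$.
\end{proof}

\subsection{General result}

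\begin{thm}\label{thm:general}
Under Assumption~\ref{as:modes}, the set $\A$ in \eqref{eq:A} is compact and SPAS for $\Hy_\delta$. If $0\in F_\sigma(z_\sigma^*)$ for all $\sigma$, then $\Omega_0(K)=\A$ for every bounded $K\supset K_0$.
\end{thm}

\begin{proof}
\emph{The set.} Ideal runs that start in a bounded set lie in one compact set, by Assumption~\ref{as:modes}(i) applied $N_0+1$ times. Both lemmas therefore apply to them. Since $j\leq N_0$ for these runs, Lemma~\ref{lem:long} gives $\Omega_0(K)\subset\A$. If $0\in F_\sigma(z_\sigma^*)$ for all $\sigma$, a run from $K_0$ can first wait at its initial point as long as we like, so $\A\subset\Omega_0(K)$.

Next, for ideal runs from $a_k$ to $b_k$,
\begin{equation}\label{eq:closed}
a_k\to a\in\A,\quad b_k\to b\quad\Longrightarrow\quad b\in\A .
\end{equation}
For unbounded durations this is Lemma~\ref{lem:long}. For bounded durations, Lemma~\ref{lem:short} shows that $b$ is reachable from $a$, and hence from $K_0$. Taking $a_k$ in the compact set $K_0$ shows that $\A$ is closed. It is also bounded, so it is compact.

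\emph{The function $\beta$.} For $r\geq0$ and $s\in\R$, let $\omega(r,s)$ be the supremum of $|b|_{\A}$ over ideal runs from $a$ to $b$ with $|a|_{\A}\leq r$ and final time satisfying $t+j\geq s$, where $\sup\emptyset:=0$. This function is finite, nondecreasing in $r$, nonincreasing in $s$, and at most $\omega(r,0)$. By Lemma~\ref{lem:long}, $\omega(r,s)\to0$ as $s\to\infty$. By \eqref{eq:closed} and compactness, $\omega(r,0)\to0$ as $r\to0$. Set
\[
\beta(r,s):=re^{-s}+\int_1^2\!\!\int_0^1\omega(ur,s-v)\,dv\,du .
\]
The integral lies between $\omega(r,s)$ and $\omega(2r,s-1)$. For $r>0$ it is the mean of $\omega$ over $[r,2r]\times[s-1,s]$, so it is continuous there, and it tends to $0$ uniformly in $s$ as $r\to0$. Hence $\beta\in\mathcal{KL}$ and $\beta\geq\omega$.

\emph{The perturbed system.} Suppose that, for some $\varepsilon,\Delta>0$, no $\delta>0$ ensures \eqref{eq:spas}. For $\delta_k:=1/k$, choose a solution of $\Hy_{\delta_k}$ that violates \eqref{eq:spas} and starts at a point $a_k$ with $|a_k|_{\A}\leq\Delta$. Stop it at the first time $(t_k,j_k)$ at which its value $b_k$ satisfies
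\begin{equation}\label{eq:bad}
|b_k|_{\A}\geq\beta(|a_k|_{\A},t_k+j_k)+\varepsilon .
\end{equation}
Before that time it is within $\beta(\Delta,0)+\varepsilon$ of $\A$. Since $z$ does not jump and $(\sigma,\tau)$ is bounded, the stopped runs lie in one compact set. Pass to a subsequence with $b_k\to b$. Then $|b|_{\A}\geq\varepsilon$, so $(t_k)$ is bounded by Lemma~\ref{lem:long}. Lemma~\ref{lem:short} and \eqref{eq:bad} now give an ideal run from some $a$ to $b$ with
\[
|b|_{\A}\geq\beta(|a|_{\A},t+j)+\varepsilon>\omega(|a|_{\A},t+j).
\]
This contradicts the definition of $\omega$.
\end{proof}

\subsection{Verifying the assumptions for HiHBM}\label{sec:verify}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $F_\sigma$ satisfies the basic conditions, since $\nabla\phi_\sigma$ is continuous and $\kappa$ is bounded, interval-valued, and has a closed graph. Assumption~\ref{as:modes}(i) holds because the energy $V$ of the mode is nonincreasing and has compact sublevel sets. A point $\xi$ as in Assumption~\ref{as:modes}(ii) has $V(\xi)=0$ by Theorem~\ref{thm:mode}, so $\xi=z_\sigma^*$. Finally, optimality makes $\nabla\phi_\sigma(q_\sigma^*)$ a multiple of $\one$, so $F_\sigma(z_\sigma^*)=\{0\}$. Theorem~\ref{thm:general} applies.
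\end{proof}

\subsection{Arbitrary asymptotically stable modes}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that Theorem~\ref{thm:general} also contains the general results \cite[Thm.~3 and Prop.~2]{BLT}, which state that
\[
S:=\bigcup_{\sigma\in\Sigma}\bigcap_{r>0}
\overline{R_0\big((z_\sigma^*+r\Ball)\times\{\sigma\}\times[0,N_0]\big)}
\]
is SPAS and equals $\Omega_0(K)$ for compact neighborhoods $K$ of $K_0$. Those results have two hypotheses besides the basic conditions. The first is that each $z_\sigma^*$ is \emph{globally asymptotically stable} for its mode: it is stable, every solution is bounded, and every solution defined on $[0,\infty)$ converges to it. The second is that the constant function is the unique solution of the time-reversed mode starting at $z_\sigma^*$. Of the second we need only the consequence $0\in F_\sigma(z_\sigma^*)$, and only to identify $\Omega_0(K)$.

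\begin{prop}
If each $z_\sigma^*\in C$ is globally asymptotically stable for its mode, then Assumption~\ref{as:modes} holds and $S=\A$.
\end{prop}

\begin{proof}
The first claim is the standard uniformity of asymptotic stability \cite[Ch.~7]{GST}, which we reprove. As in the proof of Lemma~\ref{lem:short}, uniformly bounded solutions of a mode have subsequences that converge locally uniformly to solutions.

Fix $\sigma$ and $\eta>0$. By stability, there is an open ball $U$ about $z_\sigma^*$ such that a solution that meets $U$ stays within $\eta$ of $z_\sigma^*$ afterward. For compact $Y$, the solutions in $Y\setminus U$ have uniformly bounded durations. Otherwise a diagonal subsequence would converge to a solution on $[0,\infty)$ that avoids $U$. Hence every sufficiently long solution in $Y$ ends within $\eta$ of $z_\sigma^*$. As $\eta$ is arbitrary, (ii) follows.

Suppose that (i) fails, and take solutions $z_k$ with bounded initial values and $\sup|z_k|\to\infty$. For each large integer $R>\eta$ and all large $k$, stop $z_k$ when it first reaches distance $R$ from $z_\sigma^*$. The stopped solutions avoid $U$, so their durations are bounded for each $R$. Along a diagonal subsequence, they and their durations converge for every $R$. The limits extend one another and reach distance $R$. Their union is an unbounded solution, a contradiction.

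Finally, $\A\subset S$ by definition. Every point of $S$ is within $\omega(r,0)$ of $\A$ for all $r>0$, and $\A$ is closed, so $S\subset\A$.
\end{proof}

\section{Conclusions}

Practical stability under persistent switches follows from looking back along a trajectory to its last long interval without a switch. The stable set is exactly the set that the ideal system can reach from the equilibria, and it is closed without taking a closure. For HiHBM, the only estimate required is an elementary bound on the energy. Like the proof in \cite{BLT}, the argument gives no explicit value of $\delta$ in terms of $\varepsilon$ and $\Delta$.

\begin{thebibliography}{99}

\bibitem{AB} T.~Alpcan and T.~Ba\c{s}ar, ``A stability result for switched systems with multiple equilibria,'' \emph{Dyn. Contin. Discrete Impuls. Syst. Ser. A}, vol.~17, pp.~949--958, 2010.

\bibitem{VP} S.~Veer and I.~Poulakakis, ``Ultimate boundedness for switched systems with multiple equilibria under disturbances,'' arXiv:1809.02750, 2018.

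\bibitem{BT} M.~Baradaran and A.~R. Teel, ``Omega-limit sets and robust stability for switched systems with distinct equilibria,'' in \emph{Proc. IFAC World Congress}, 2020.

\bibitem{BLT} M.~Baradaran, J.~H. Le, and A.~R. Teel, ``Analyzing the effect of persistent asset switches on a class of hybrid-inspired optimization algorithms,'' arXiv:2104.10307, 2021.

\bibitem{LT} J.~H. Le and A.~R. Teel, ``Hybrid heavy-ball systems: Reset methods for optimization with uncertainty,'' in \emph{Proc. American Control Conference}, 2021. arXiv:2009.13770.

\bibitem{ASCDP} M.~Abdelgalil, V.~Shenoy, G.~Cavraro, E.~Dall'Anese, and J.~I. Poveda, ``Omega-limit sets and input-to-state stability in power grids with switching equilibria,'' arXiv:2507.00240, 2025.

\bibitem{Ryan} E.~P. Ryan, ``An integral invariance principle for differential inclusions with applications in adaptive control,'' \emph{SIAM J. Control Optim.}, vol.~36, no.~3, pp.~960--980, 1998.

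\bibitem{GST} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{Alvarez} F.~Alvarez, ``On the minimizing property of a second order dissipative system in Hilbert spaces,'' \emph{SIAM J. Control Optim.}, vol.~38, pp.~1102--1119, 2000.

\bibitem{Filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{Hale} J.~K. Hale, \emph{Asymptotic Behavior of Dissipative Systems}. American Mathematical Society, 1988.

\bibitem{HM} J.~P. Hespanha and A.~S. Morse, ``Stability of switched systems with average dwell-time,'' in \emph{Proc. 38th IEEE Conference on Decision and Control}, 1999, pp.~2655--2660.

\bibitem{CTG} C.~Cai, A.~R. Teel, and R.~Goebel, ``Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets,'' \emph{IEEE Trans. Automat. Control}, vol.~53, pp.~734--748, 2008.

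\end{thebibliography}
\end{document}
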